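\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aopt}{\tilde{a}}
\newcommand{\qed}{\hfill{$\Box$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Scalar Feedback in \\Combinatorial Multi-Bandits for Energy Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the energy management version of the \emph{Combinatorial Multi-Bandit Problem} when the learner observes only its reward. Each of~$n$ actors applies one of~$k \geq 2$ actions and produces a bounded load reduction curve over~$H \geq 2$ daytimes, possibly correlated with the other curves. The reward is the smallest total reduction at any daytime.
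We show that the minimax regret over~$T$ episodes is~$\Theta(T\sqrt{nk\log H})$ whenever~$T \geq n^3\log k$ and~$\log(2nT) \leq n/(40k\log H)$. Thus, for fixed~$k$ and~$H$, learning stalls for exponentially many episodes.
The lower bound rests on an explicit instance with two daytimes in which all assignments far from a hidden good one have exactly the same reward distribution. The matching algorithm is decentralized and takes time~$O(nk)$ per episode.
If~$T$ is polynomial in~$H$, and~$H$ and~$n/(k\log H)$ are large enough, the lower bound holds even for deterministic loads, which individual observations would reveal in~$k$ episodes.
\end{abstract}

\section{Introduction}

We study how much an energy management unit loses when it cannot observe the consumers it steers. In the model of Jacobs, Schmidt, Nicolas and Sch\"ulke~\cite{jacobs20}, the unit sends one of~$k$ signals to each of~$n$ consumers every day. It is rewarded for the load reduction that the consumers jointly sustain over~$H$ daytimes, and afterwards it reads the load curve of every consumer. The guiding hypothesis of~\cite{jacobs20} is that these individual observations make learning faster than a scalar reward would, and all algorithms proposed there depend on them.

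It would be valuable to obtain the same results without individual metering, which is costly and exposes private behavior. The argument given against this in~\cite{jacobs20} is that a scalar reward leaves a bandit with~$k^n$ arms, for which the bound of Lai and Robbins~\cite{lai85} has exponentially many terms. That argument treats the arms as unrelated, although each reward is a concave function of a sum of~$n$ contributions. This structure matters. For~$H=1$ a scalar reward suffices for regret~$\mathrm{poly}(n,k)\sqrt{T}$~\cite{cesa12}, and the same would hold for every~$H$, up to logarithmic factors, if fractional assignments could be played~\cite{bubeck21}. We determine what is achievable with actual assignments.

\paragraph{Our contribution}

The model is defined in Section~\ref{sec:definition}. Load reductions lie in~$[-1,1]$ and may be correlated within an episode, and~$k,H \geq 2$. In Section~\ref{sec:lowerbound} we prove that, if~$\log(2nT) \leq n/40$, every rule using scalar feedback has worst-case regret
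$$
\Omega\Bigl(T \min\Bigl\{\sqrt{nk\log H},\ \frac{n}{\sqrt{\log(2nT)}}\Bigr\}\Bigr) \ ,
$$
regardless of its computation time. In particular, a second daytime already excludes every bound of the form~$\mathrm{poly}(n)\,T^{1-\alpha}$ with~$\alpha>0$, even for two actions. We also give a bound for deterministic loads. It has order~$T\sqrt{nk\log H}$ if~$T \leq H^A$ for a constant~$A$ and both~$H$ and~$n/(k\log H)$ are large enough in terms of~$A$. With individual observations, deterministic instances have regret at most~$2nk$.

In Section~\ref{sec:algorithms} we show that~$n$ separate bandit learners sharing the scalar reward have regret
$$
O\bigl(n^2\sqrt{kT\log k} + T\sqrt{nk\log H}\bigr) \ .
$$
This matches the lower bound up to an absolute constant for the horizons stated in the abstract. For longer horizons with~$\log(2nT) \leq n/40$, adding a local search algorithm matches it up to a factor~$O(\sqrt{\log H\log(nk)})$. We also observe that the factor~$\sqrt{k}$ in the linear term disappears when the aggregated load curve is visible.

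\paragraph{Related work}

For~$H=1$ our problem is the multitask bandit problem, whose optimal regret is~$n^2\sqrt{kT}$ up to logarithmic factors by the lower bound of Cohen, Hazan and Koren~\cite{cohen17}. Makespan and max-min objectives have been studied in~\cite{evendar09,harada25}. There the objective is applied to totals accumulated over all episodes, whereas ours is applied in each episode.

The work closest to our lower bound is that of Chen, Han and Wang~\cite{chen21} on adversarial subset bandits with a nonlinear function of a sum; see also~\cite{simchowitz16}. We adopt their principle of hiding a solution so that partial overlap with it does not change the law of the feedback. The differences are that (a) their general construction has Bernoulli feedback, so that only means have to be matched, while our learner sees the exact real reward, and (b) their construction is existential and gives a gap with unspecified dependence on the subset size, while ours is explicit and has a gap of optimal order. Our deterministic instance follows the hidden-set technique for value query lower bounds~\cite{feige11,svitkina11}.

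Our main algorithm is Exp3.P~\cite{auer02} with a bias that does not vanish as~$T$ grows. Cancelling errors proportional to inverse probabilities by negative regret terms is known from~\cite{agarwal17}. Bounding the distance to the optimum by gains from unilateral deviations resembles smoothness arguments for games~\cite{roughgarden15} and the linearizations used by Quinn and Aggarwal~\cite{quinn26} for multiplicative approximation regret. The additive bound of Lemma~\ref{lemma:linear} is, to our knowledge, new.

\section{Problem definition and notation}
\label{sec:definition}

There are actors~$i=1 \ldots n$, actions~$j=1 \ldots k$ and daytimes~$h=1 \ldots H$, where~$k,H \geq 2$. A \emph{load table}~$\ell$ specifies a load reduction~$\ell(i,j,h) \in [-1,1]$ for each such triple; it is called a sample episode in~\cite{jacobs20}. The reward of an assignment~$a=(a^1,\ldots,a^n)$ is
\begin{equation}
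\label{eq:objective}
r(a) = \min_{h=1 \ldots H} \sum_{i=1}^n \ell(i,a^i,h) \ .
\end{equation}

An \emph{instance} is a distribution over load tables. As required in~\cite{jacobs20}, the output distribution of an actor then depends only on its own action. An instance is \emph{deterministic} if it consists of a single table.

In each episode~$t=1 \ldots T$ a table is drawn independently from the unknown instance. A possibly randomized \emph{action selection rule}, which knows~$n,k,H,T$, chooses an assignment~$a_t$ and observes only its reward~$r_t$. Let~$\aopt$ maximize the expected reward. The regret of an assignment and the expected cumulative regret are
$$
\rho(a) = \EE[r(\aopt)] - \EE[r(a)] \ , \qquad R(T) = \sum_{t=1}^T \EE[\rho(a_t)] \ .
$$
The \emph{minimax regret}~$R^*(T)$ is the infimum over rules of the supremum of~$R(T)$ over instances. Restricting the supremum to deterministic instances defines~$R^*_{\mathrm{det}}(T)$. Clearly~$R^*_{\mathrm{det}}(T) \leq R^*(T) \leq 2nT$. Logarithms without a base are natural, and~$c$ and~$C$ denote positive absolute constants whose values may change.

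\section{Lower regret bounds}
\label{sec:lowerbound}

Both lower bounds use the following standard argument.

\begin{lemma}
\label{lemma:hidden}
Fix a distribution~$P_a$ for each assignment~$a$. Consider a random instance together with a set of \emph{revealing} assignments that depends on it. Assume that each fixed assignment is revealing with probability at most~$1/(2T)$, and that every non-revealing assignment~$a$ has reward distribution~$P_a$ and regret at least~$\Delta$. Then every rule has~$R(T) \geq T\Delta/2$ on average over the instance.
\end{lemma}

\paragraph{Proof}
Run the rule in a fictitious environment that answers~$a$ with a fresh sample from~$P_a$. This run is independent of the instance, so with probability at least~$1/2$ none of its~$T$ assignments is revealing. The true run can be coupled to agree with it until a revealing assignment is selected. Since regrets are nonnegative, the claim follows. \qed

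\paragraph{Random walk estimates}

A \emph{step} takes the values~$-1,0,1$ with probabilities~$\frac14,\frac12,\frac14$. The sum of~$m$ independent steps has distribution~$p_m(x) = 4^{-m}\binom{2m}{m+x}$. For~$m \geq 1$, the numbers~$q_m := p_m(0)$ satisfy
\begin{equation}
\label{eq:central}
\frac{1}{2\sqrt{m}} \leq q_m \leq \frac{1}{\sqrt{m}} \ , \qquad \frac{q_{m+1}}{q_m} = 1-\frac{1}{2m+2} \leq e^{-1/(2m+2)} \ .
\end{equation}
Let~$\hat{p}_m$ be the piecewise linear interpolation of~$p_m$ between the integers. It is the density of the sum of~$m$ steps and two uniform variables on~$[-\frac12,\frac12]$, all independent. The next lemma says that one extra step absorbs a shift by~$\delta$ at a cost of order~$\delta^2+1/m$, even in the extreme tails.

\begin{lemma}
\label{lemma:shift}
For~$m \geq 2$,~$0<\delta \leq 1/4$ and all real~$y$,
$$
\hat{p}_{m-1}(y+\delta) \leq \frac{2m}{2m-1}\Bigl(1+2\delta^2+\frac{2\delta}{m}\Bigr)\,\hat{p}_m(y) \ .
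$$
\end{lemma}

\paragraph{Proof}
Both sides are piecewise linear, so it suffices to check the breakpoints~$y=x$ and~$y=x-\delta$ for integers~$x$. Put~$\kappa = 2m/(2m-1)$ and~$z=x/m$. For~$|x| \leq m$,
\begin{equation}
\label{eq:ratios}
\frac{p_{m-1}(x)}{p_m(x)} = \kappa(1-z^2) \ , \qquad \frac{p_{m-1}(x+1)}{p_m(x)} = \kappa(1-z)\Bigl(1-z-\frac1m\Bigr) \ .
\end{equation}
Moreover,
\begin{equation}
\label{eq:quadratic}
(1-\delta)(1-z^2)+\delta(1-z)^2 = 1-2\delta z-(1-2\delta)z^2 \leq 1+2\delta^2 \ .
\end{equation}

At~$y=x$ the left side of the claim is~$(1-\delta)p_{m-1}(x)+\delta p_{m-1}(x+1)$. This vanishes for~$|x|>m$, and otherwise Equations~\ref{eq:ratios} and~\ref{eq:quadratic} bound it by~$\kappa(1+2\delta^2)p_m(x)$.

At~$y=x-\delta$ the left side is~$p_{m-1}(x)$, so we may assume~$|x|<m$. Convexity of~$v \mapsto 1/v$ and Equation~\ref{eq:ratios}, used at~$x$ and~$x-1$, give
$$
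\frac{p_{m-1}(x)}{(1-\delta)p_m(x)+\delta p_m(x-1)} \leq \kappa\Bigl((1-\delta)(1-z^2)+\delta(1-z)\Bigl(1-z+\frac1m\Bigr)\Bigr) \ .
$$
Now apply Equation~\ref{eq:quadratic} and~$1-z \leq 2$. \qed

\paragraph{An instance with two daytimes}

In the following lemma,~$O$ stands for the set of actors that apply a hidden correct action. We mix two kinds of episodes. In \emph{walk episodes} each correct action lowers the expected reward, by an amount that decreases with~$|O|$. In \emph{ramp episodes} each correct action raises the reward by~$\delta$, up to a random cap. The ramps are chosen to cancel the walks exactly, in distribution, as long as~$|O| \leq u$. Beyond that point the uncapped ramps prevail.

\begin{lemma}
\label{lemma:gadget}
For integers~$1 \leq u \leq 3N/4$ there are jointly distributed random variables~$x_i(z,h) \in [-1,1]$, where~$i=1 \ldots N$,~$z \in \{0,1\}$ and~$h \in \{1,2\}$, such that
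$$
Y(O) := \min_{h=1,2} \sum_{i=1}^N x_i(\one\{i \in O\},h)
$$
has the same distribution for all~$O \subseteq \{1,\ldots,N\}$ with~$|O| \leq u$, and
$$
\EE[Y(\{1,\ldots,N\})] - \EE[Y(\emptyset)] \geq cN/\sqrt{u} \ .
$$
\end{lemma}

\paragraph{Proof}
It suffices to construct variables in~$[-20,20]$ and divide them by~$20$. Set~$\delta = 1/(4\sqrt{u})$ and~$m_s = 16u+N-s-1$, and define the probability densities~$f_m(y) = \frac12\int_{y-1}^{y+1}\hat{p}_m(v)\,dv$.

\emph{Walk episodes.} Draw independently steps~$\xi_1,\ldots,\xi_N$, variables~$S \sim p_u$ and~$Z \sim p_{16u}$, a sum~$V$ of two independent uniform variables on~$[-\frac12,\frac12]$, and a uniform variable~$U$ on~$[0,1]$. With~$B_h = (-1)^hS+Z+V+\delta U$, put
$$
x_i(0,h) = \xi_i+B_h/N \ , \qquad x_i(1,h) = (-1)^h\xi_i+B_h/N \ .
$$
These values lie in~$[-20,20]$ because~$|B_h| \leq 17u+2$, and
$$
Y(O) = -\Bigl|S+\sum_{i \in O}\xi_i\Bigr| + \sum_{i \notin O}\xi_i + Z+V+\delta U \ .
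$$
Suppose that~$|O|=s$ and we add an actor~$i$ to~$O$. Then~$Y$ changes from~$-|S'|+\xi_i+W$ to~$-|S'+\xi_i|+W$. Here~$S' \sim p_{u+s}$, the variable~$W$ is a sum of~$m_s$ steps and~$V+\delta U$, and~$S',\xi_i,W$ are independent. Given any nonzero value of~$S'$, the two expressions have the same distribution. Given~$S'=0$, replacing~$\xi_i$ by~$-|\xi_i|$ moves probability~$1/4$ from~$1$ to~$-1$. Hence~$\EE[Y]$ decreases by~$q_{u+s}/2$, and~$\PP(Y \leq y)$ increases by
\begin{equation}
\label{eq:flux}
\frac{q_{u+s}}{4}\,\PP(y-1<W \leq y+1) = \frac{q_{u+s}}{2\delta}\int_{y-\delta}^{y} f_{m_s}(v)\,dv \ .
\end{equation}

\emph{Ramp episodes.} For~$s=0 \ldots u-1$ define
$$
G_s(w) = \frac{q_{u+s}}{2\delta}\,f_{m_s}(w+\delta s) \ .
$$
We claim that~$G_0 \geq G_1 \geq \ldots \geq G_{u-1}$ pointwise. For~$m \geq 16u$ the logarithm of the factor in Lemma~\ref{lemma:shift} is at most~$(\frac1{31}+\frac18+\frac1{32})/u < 1/(4u)$. Integrating that lemma therefore gives~$f_{m_s-1}(y+\delta) \leq e^{1/(4u)}f_{m_s}(y)$. By Equation~\ref{eq:central},~$q_{u+s+1} \leq e^{-1/(4u)}q_{u+s}$ for~$s<u$. Multiplying the two inequalities proves the claim.

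We can thus define a nonnegative measure~$\nu$ on pairs~$(w,\theta)$ that has density~$G_{\theta-1}(w)-G_\theta(w)$ for~$\theta=1 \ldots u-1$ and density~$G_{u-1}(w)$ for~$\theta=N$. For~$s<u$, its restriction to~$\theta>s$ has density~$G_s$ in~$w$. Its total mass is~$M = q_u/(2\delta) \leq 2$. In a ramp episode we draw~$(w,\theta)$ from~$\nu/M$ and put
$$
x_i(z,1) = \delta z+w/N \ , \qquad x_i(z,2) = (w+\delta\theta)/N \ .
$$
These values lie in~$[-20,20]$ because~$|w| \leq m_0+2$ on the support of~$G_0$, and
$$
Y(O) = w+\delta\min\{|O|,\theta\} \ .
$$
When~$|O|$ grows from~$s<u$ to~$s+1$, the measure~$\nu(Y \leq y)$ decreases by
$$
\nu(\theta>s,\ y-\delta<w+\delta s \leq y) = \int_{y-\delta}^{y} G_s(v-\delta s)\,dv \ ,
$$
which is exactly the quantity in Equation~\ref{eq:flux}.

\emph{The mixture.} Use a walk episode with probability~$1/(1+M)$ and a ramp episode otherwise. The distribution of~$Y(O)$ depends only on~$|O|$, and by the two computations above it is the same for~$|O|=0 \ldots u$.

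For~$s \geq u$ only the ramps with~$\theta=N$ still grow, and their mass is~$q_{2u-1}/(2\delta)$. Consequently,
$$
\EE[Y(\{1,\ldots,N\})]-\EE[Y(\emptyset)] = \frac{1}{2(1+M)}\sum_{v=1}^{N-u}\bigl(q_{2u-1}-q_{2u-1+v}\bigr) \ .
$$
All summands are nonnegative, and at least~$N/8$ of them have~$v \geq (N-u)/2 \geq u/6$. For these, applying Equation~\ref{eq:central} to the first~$\lceil u/6 \rceil$ ratios gives~$q_{2u-1+v} \leq e^{-1/36}q_{2u-1}$. Since~$M \leq 2$ and~$q_{2u-1} \geq 1/(2\sqrt{2u})$, the difference is at least~$cN/\sqrt{u}$. \qed

\medskip

A fixed assignment agrees with a random one on about a~$1/k$ fraction of the actors. Taking~$u$ of order~$N/k$ thus hides a gap of order~$\sqrt{Nk}$. With~$H$ daytimes we can add up~$\lfloor\log_2 H\rfloor$ copies of the construction.

\begin{theorem}
\label{thm:lower}
If~$L := \log(2nT) \leq n/40$, then
$$
R^*(T) \geq c\,T\min\Bigl\{\sqrt{nk\log H},\ \frac{n}{\sqrt{L}}\Bigr\} \ .
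$$
\end{theorem}

\paragraph{Proof}
The assumption implies~$n \geq 27$ and hence~$L \geq 1$. Set
$$
d = \min\Bigl\{\lfloor\log_2 H\rfloor, \Bigl\lceil\frac{n}{80kL}\Bigr\rceil\Bigr\} \ , \qquad N = \Bigl\lfloor\frac nd\Bigr\rfloor \ , \qquad u = \Bigl\lceil\frac{5N}{4k}+4L\Bigr\rceil \ .
$$
If~$d=1$ then~$N=n$, and otherwise~$n/d \geq 40kL$. In both cases~$N \geq 40L$, so~$u \leq 5N/8+5L \leq 3N/4$.

Form~$d$ groups of~$N$ actors and give all remaining actors zero load. The instance is determined by a uniformly random assignment~$b$. In every episode each group draws an independent copy of the variables of Lemma~\ref{lemma:gadget}. Index~$2^d$ daytimes by vectors~$(h_1,\ldots,h_d) \in \{1,2\}^d$, let any further daytimes duplicate one of these, and for actor~$i$ in group~$g$ set
$$
\ell(i,j,(h_1,\ldots,h_d)) = x_i(\one\{j=b^i\},h_g) \ .
$$
The minimum in Equation~\ref{eq:objective} separates over the groups. Thus~$r(a) = \sum_g Y_g(O_g)$, where~$O_g$ contains the actors of group~$g$ with~$a^i=b^i$.

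Call~$a$ revealing if~$|O_g|>u$ for some~$g$. For fixed~$a$, each~$|O_g|$ is binomial with parameters~$N$ and~$1/k$, so
$$
\PP(|O_g|>u) \leq \exp\bigl((e^{1/4}-1)N/k-u/4\bigr) \leq e^{-L} \ .
$$
Hence~$a$ is revealing with probability at most~$de^{-L} \leq 1/(2T)$. By Lemma~\ref{lemma:gadget}, all non-revealing assignments have one reward distribution, which does not depend on~$b$. Comparison with~$b$ shows that their regret is at least~$\Delta = cdN/\sqrt{u}$. Finally,~$dN \geq n/2$ and~$u \leq C\max\{n/(k\log H),L\}$, so Lemma~\ref{lemma:hidden} gives the theorem. \qed

\paragraph{Deterministic instances}

The instances above have correlated actors. When there are enough daytimes, no randomness in the loads is needed.

\begin{theorem}
\label{thm:deterministic}
Let~$L := \log(HT)$. If~$H \geq \max\{16,L^2\}$ and~$n \geq 256L$, then
$$
R^*_{\mathrm{det}}(T) \geq c\,T\log H \cdot \min\Bigl\{\sqrt{\frac{nk}{L}},\ \frac nL\Bigr\} \ .
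$$
\end{theorem}

\paragraph{Proof}
Set~$d = \lfloor\frac14\log_2 H\rfloor$,~$w = \lceil L/d \rceil$ and~$u = wd$, so that~$L \leq u \leq 2L$. Let
$$
g = \Bigl\lfloor\min\Bigl\{\sqrt{\frac{nk}{256u}},\ \frac{n}{4u}\Bigr\}\Bigr\rfloor \geq 1 \ , \qquad m = 2ug \leq \frac n2 \ .
$$
Form~$m$ disjoint \emph{bins} of~$\lfloor n/m \rfloor$ actors. Arrange the bins into~$2u$ \emph{cells} of~$g$ bins, and the cells into~$w$ \emph{blocks} of~$2d$ cells. Independently in each bin, mark a uniformly random pair~$(i,j)$ consisting of an actor of the bin and an action~$j \neq 1$.

For every block and every set of~$d$ of its cells, introduce a daytime at which the marked pairs in these cells have load reduction~$1$ and all other pairs have~$0$. This uses~$w\binom{2d}{d} \leq (L+1)\sqrt{H}/2 \leq H-1$ daytimes. At all remaining daytimes set~$\ell(i,j,h) = 2m/n-\one\{j \neq 1\}$. The total there is~$2m-|a|$, where~$|a|$ counts the actors with~$a^i \neq 1$. Applying the marked pairs, and action~$1$ elsewhere, gives reward~$\min\{dg,m\} = dg$.

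Call~$a$ revealing if~$|a|<2m$ and~$a$ uses more than~$u$ marked pairs. Every non-revealing assignment has reward~$\min\{0,2m-|a|\}$. This is clear for~$|a| \geq 2m$. Otherwise, some block contains at most~$d$ of the marked pairs used, so~$d$ of its cells contain none, and the corresponding daytime has total~$0$.

For fixed~$a$ with~$|a|<2m$, the number of marked pairs used is a sum of independent indicators, one per bin, with mean at most
$$
\frac{2m}{\lfloor n/m \rfloor(k-1)} \leq \frac{8m^2}{nk} \leq \frac u8 \ .
$$
By the Chernoff bound it exceeds~$u$ with probability at most~$(e/8)^u \leq e^{-L} \leq 1/(2T)$. Lemma~\ref{lemma:hidden} with~$\Delta=dg$ completes the proof. \qed

\medskip

For~$T \leq H^A$ with constant~$A$, the assumptions hold once~$H$ and~$n/\log H$ are large enough, and the bound has order~$T\min\{\sqrt{nk\log H},n\}$. A learner with individual observations can instead assign action~$j$ to all actors in episode~$j$. After~$k$ episodes it knows the table, and the integer program of~\cite{jacobs20} yields an optimal assignment. Its regret is at most~$2nk$ for every~$T$.

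\section{Multi-bandit algorithms for scalar feedback}
\label{sec:algorithms}

\paragraph{Algorithmic framework}

If the actors randomize independently, each of them can estimate from the scalar reward what it would gain by changing its own action. The next lemma bounds the gap to any assignment by these gains. Its error is small because the daytime attaining the minimum takes only~$H$ values, and so cannot be strongly correlated with many independent actions.

\begin{lemma}
\label{lemma:linear}
Fix a load table, an assignment~$b$ and~$0<\gamma \leq 5$. Let~$a$ have independent coordinates with~$\pi_i := \PP(a^i=b^i)>0$. Then
$$
r(b)-\EE[r(a)] \leq \sum_{i=1}^n\Bigl(\EE[r(a) \mid a^i=b^i]-\EE[r(a)]+\frac{\gamma}{\pi_i}\Bigr)+\frac{20\log H}{\gamma} \ .
$$
\end{lemma}

\paragraph{Proof}
Let~$\hat{h} = \hat{h}(a)$ be the first daytime attaining the minimum for~$a$. Define
$$
X_{ih} = 2+\ell(i,b^i,h)-\ell(i,a^i,h) \in [0,4] \ , \qquad \omega_i = \one\{a^i=b^i\}/\pi_i \ ,
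$$
and~$m_{ih} = \EE[X_{ih}]$. Evaluating~$b$ at daytime~$\hat{h}$ gives
\begin{equation}
\label{eq:global}
r(b)-r(a) \leq \sum_{i=1}^n (X_{i\hat{h}}-2) \ .
\end{equation}

Next condition on~$a^i=b^i$, and obtain~$a'$ from~$a$ by drawing the action of actor~$i$ afresh. Then~$a'$ has the unconditional distribution of~$a$. Evaluating~$a'$ at daytime~$\hat{h}(a)$ and averaging over the fresh action gives~$\EE[r(a') \mid a] \leq r(a)-(m_{i\hat{h}}-2)$. Therefore
\begin{equation}
\label{eq:local}
\EE[r(a) \mid a^i=b^i]-\EE[r(a)] \geq \EE[\omega_i m_{i\hat{h}}]-2 \ .
\end{equation}

Put~$D_{ih} = X_{ih}-\omega_i m_{ih}$. By Equations~\ref{eq:global} and~\ref{eq:local}, it remains to bound~$\EE[\sum_i D_{i\hat{h}}]$. For fixed~$h$ the variables~$D_{ih}$ are independent, have mean zero, and are at most~$4$. We have~$|D_{ih}| \leq 4$ if~$a^i \neq b^i$ and~$|D_{ih}| \leq 4/\pi_i$ otherwise, so
$$
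\EE[D_{ih}^2] \leq 16(1-\pi_i)+16/\pi_i \leq 20/\pi_i \ .
$$
Let~$\lambda = \gamma/20 \leq 1/4$. As~$e^x \leq 1+x+x^2$ for~$x \leq 1$, we get~$\EE[e^{\lambda D_{ih}}] \leq e^{20\lambda^2/\pi_i}$. Jensen's inequality now yields
$$
\EE\Bigl[\max_h \sum_i D_{ih}\Bigr] \leq \frac1\lambda\log\sum_h \EE\bigl[e^{\lambda\sum_i D_{ih}}\bigr] \leq \frac{20\log H}{\gamma}+\sum_i\frac{\gamma}{\pi_i} \ ,
$$
which proves the lemma. \qed

\paragraph{Decentralized algorithm}

The terms~$\gamma/\pi_i$ can be cancelled by a permanent bonus for rarely chosen actions. Set
$$
\gamma = \sqrt{\frac{20\log H}{nk}} \ , \qquad \beta = \frac{\gamma}{2n} \ , \qquad \eta = \sqrt{\frac{\log k}{14kT}} \ , \qquad \epsilon = 2\eta k \ .
$$
If~$\epsilon>1/2$ or~$25k\log H \geq n$, the algorithm plays arbitrarily. Otherwise, in episode~$t$ each actor~$i$ independently chooses action~$j$ with probability
$$
\pi^i_t(j) = (1-\epsilon)\,w^i_t(j)+\frac{\epsilon}{k} \ , \qquad w^i_t(j) \propto \exp\Bigl(\eta\sum_{t'<t} g^i_{t'}(j)\Bigr) \ ,
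$$
where the weights~$w^i_t$ sum to~$1$. With the normalized reward~$y_t = (r_t+n)/(2n) \in [0,1]$, it then sets
$$
g^i_t(j) = \frac{y_t\one\{a^i_t=j\}+\beta}{\pi^i_t(j)} \ .
$$
This takes~$O(k)$ arithmetic operations per actor, and the actors share nothing but the reward.

\begin{theorem}
\label{thm:upper}
On every instance the decentralized algorithm satisfies
$$
R(T) \leq 15\,n^2\sqrt{kT\log k}+10\,T\sqrt{nk\log H} \ .
$$
\end{theorem}

\paragraph{Proof}
If~$\epsilon>1/2$ or~$25k\log H \geq n$, the right side is at least~$2nT$. Otherwise~$\gamma \leq 1$,~$\beta \leq 1/50$ and~$\beta k \leq 1$. Fix an actor~$i$ and omit it from the notation for~$g$,~$w$ and~$\pi$. Since~$\eta g_t(j) \leq 2\eta k/\epsilon = 1$, summing the increments of the logarithm of the unnormalized total weight gives the usual inequality
$$
\sum_t g_t(\aopt^i) \leq \frac{\log k}{\eta}+\sum_t\sum_j w_t(j)\bigl(g_t(j)+\eta g_t(j)^2\bigr) \ .
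$$
Let~$\EE_t$ denote expectation given the past and the table of episode~$t$. We have~$w_t \leq (1+2\epsilon)\pi_t \leq 2\pi_t$ and~$\sum_j \pi_t(j)g_t(j) = y_t+\beta k \leq 2$. Hence
\begin{align*}
\sum_j w_t(j)g_t(j) &\leq y_t+\beta k+8\eta k \ , \\
\eta\,\EE_t\Bigl[\sum_j w_t(j)g_t(j)^2\Bigr] &\leq 2\eta\Bigl(3k+\frac{\beta^2k^2}{\epsilon}\Bigr) = 6\eta k+\beta^2k \ .
\end{align*}
Also~$\EE_t[g_t(j)] = \EE_t[y_t \mid a^i_t=j]+\beta/\pi_t(j)$. Taking expectations and multiplying by~$2n$, we obtain
\begin{equation}
\label{eq:actor}
\begin{split}
\EE\sum_t\Bigl(\EE_t[r_t \mid a^i_t=\aopt^i]&-\EE_t[r_t]+\frac{\gamma}{\pi_t(\aopt^i)}\Bigr) \\
&\leq 4n\sqrt{14kT\log k}+(1+\beta)\gamma kT \ .
\end{split}
\end{equation}
Apply Lemma~\ref{lemma:linear} with~$b=\aopt$ in each episode and sum Equation~\ref{eq:actor} over the actors. This gives
$$
R(T) \leq 4n^2\sqrt{14kT\log k}+T\Bigl((1+\beta)\gamma nk+\frac{20\log H}{\gamma}\Bigr) \ ,
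$$
and inserting~$\gamma$ proves the theorem. \qed

\paragraph{Local search algorithm}

For very long horizons it becomes affordable to test simultaneous changes of many actors. The following bound uses Maurey's sampling argument~\cite{pisier81}.

\begin{theorem}
\label{thm:search}
For~$2 \leq T \leq e^n$,
$$
R^*(T) \leq C\,Tn\sqrt{\frac{\log H \cdot \log(nk)}{\log T}} \ .
$$
\end{theorem}

\paragraph{Proof}
Let~$Q=nk$ and~$v = \lfloor\log T/\log Q\rfloor-7$. If~$v<1$, the claim follows from~$R^*(T) \leq 2nT$. Otherwise~$\log T/(9\log Q) \leq v \leq n$.

Start from any assignment and perform~$n^2$ phases. In each phase, play every assignment that differs from the current one in at most~$v$ actors~$Q^4$ times, and move to one with the best average reward. After the last phase keep the current assignment. There are at most~$Q^v$ candidates per phase, so the phases take at most~$Q^{v+6}$ episodes and contribute regret at most~$Q^{v+7} \leq T$. By Hoeffding's lemma, the expected largest estimation error in a phase is at most~$n\sqrt{2\log(2Q^v)/Q^4} \leq 1/2$.

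Given the current assignment~$a$, obtain~$a'$ by switching a uniformly random set of~$v$ actors to their actions in~$\aopt$. For a fixed table, the total load reduction of~$a'$ at each daytime has mean at least~$(1-v/n)r(a)+(v/n)r(\aopt)$. Its deviation~$D$ from the mean satisfies~$\EE[e^{\lambda D}] \leq e^{2v\lambda^2}$ for all real~$\lambda$, by Hoeffding's bound for sampling without replacement from~$[-2,2]$~\cite{hoeffding63}. The expected largest shortfall over the~$H$ daytimes is thus at most~$\sqrt{8v\log H}$. Averaging over tables shows that some candidate has regret at most~$(1-v/n)\rho(a)+\sqrt{8v\log H}$.

The selected candidate loses at most~$1$ more in expectation. After~$n^2$ phases the expected regret of the current assignment is therefore at most
$$
2ne^{-n}+\frac nv\bigl(\sqrt{8v\log H}+1\bigr) \leq Cn\sqrt{\frac{\log H}{v}} \ ,
$$
which proves the theorem. \qed

\medskip

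For~$T \geq n^3\log k$ the first term in Theorem~\ref{thm:upper} is at most~$15T\sqrt{nk}$. Combining Theorems~\ref{thm:lower},~\ref{thm:upper} and~\ref{thm:search} gives the minimax regret.

\begin{corollary}
Let~$T \geq n^3\log k$. If~$\log(2nT) \leq n/(40k\log H)$, then
$$
c\,T\sqrt{nk\log H} \leq R^*(T) \leq C\,T\sqrt{nk\log H} \ .
$$
Under the weaker assumption~$\log(2nT) \leq n/40$, the ratio of~$R^*(T)$ to
$$
T\min\Bigl\{\sqrt{nk\log H},\ \frac{n}{\sqrt{\log T}}\Bigr\}
$$
lies between~$c$ and~$C\sqrt{\log H \cdot \log(nk)}$.
\end{corollary}

\paragraph{Observing the aggregated curve}

Suppose that the learner sees the vector~$s(a) \in \mathbb{R}^H$ of total load reductions, and not only its minimum. Then standard softmin smoothing is available. For~$\lambda = \sqrt{2n/\log H}$ let
$$
\phi(a) = -\lambda\log\Bigl(\frac1H\sum_h e^{-s_h(a)/\lambda}\Bigr) \in [-n,n] \ ,
$$
so that~$r \leq \phi \leq r+\lambda\log H$. Let~$\sigma$ be the probability vector proportional to~$e^{-s_h(a)/\lambda}$. For any~$b$, Jensen's inequality gives~$\phi(b)-\phi(a) \leq \langle\sigma,s(b)-s(a)\rangle$. If~$b$ differs from~$a$ in one actor, Hoeffding's lemma shows that the two sides differ by at most~$2/\lambda$. Writing~$a_{(i)}$ for~$a$ with actor~$i$ switched to~$\aopt^i$, we conclude that
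$$
r(\aopt)-r(a) \leq \sum_{i=1}^n\bigl(\phi(a_{(i)})-\phi(a)\bigr)+\frac{2n}{\lambda}+\lambda\log H \ .
$$
For~$\epsilon \leq 1/2$, run the updates of the decentralized algorithm on the rewards~$\phi(a_t)$ with~$\beta=\gamma=0$. Equation~\ref{eq:actor} remains valid for these rewards and yields
$$
R(T) \leq 15\,n^2\sqrt{kT\log k}+3\,T\sqrt{n\log H} \ .
$$
For~$\epsilon>1/2$ this bound is trivial. The factor~$\sqrt{k}$ in Theorem~\ref{thm:lower} is thus caused by reducing the aggregated curve to a single number.

\section{Summary and open problems}

With scalar feedback and possibly correlated actors, the energy management problem of~\cite{jacobs20} has minimax regret~$\Theta(\sqrt{nk\log H})$ per episode, from~$T=n^3\log k$ until~$\log(2nT)$ reaches~$n/(40k\log H)$. For large populations this is small compared with the reward range~$2n$, but within these horizons further experience improves it by at most a constant factor. The constants are not optimized, and the bounds make no numerical prediction for the 150 consumers simulated in~\cite{jacobs20}.

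Our matching lower bound for few daytimes uses correlation, and the one for deterministic loads requires~$T$ to be polynomial in~$H$. The optimal regret for independent actors and a constant number of daytimes remains open. It also remains to close the logarithmic gap at the longest horizons, and to determine the optimal regret when the aggregated curve is observed.

\end{document}
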